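\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bB}{\mathfrak B}
\newcommand{\bC}{\mathfrak C}
\newcommand{\bG}{\mathfrak G}
\newcommand{\bH}{\mathfrak H}
\newcommand{\bS}{\mathfrak S}
\newcommand{\bU}{\mathfrak U}
\newcommand{\bW}{\mathfrak W}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Proj}{\mathscr P}
\numberwithin{equation}{section}

\title[Equation Systems in Semilattices and Abelian Groups]
{Equation Systems in $\omega$-categorical Semilattices and Abelian Groups: An Elementary Proof of the Dichotomy}
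\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\bA$ be an $\omega$-categorical semilattice or abelian group. Bodirsky and Quinn-Gregson showed that the solvability of systems of equations and disequalities over $\bA$ is NP-hard if $\Pol(\bA,\neq)$ has a uniformly continuous minor-preserving map to the projections, and is in P otherwise. We give a short proof of this theorem and of their description of the tractable cases. Each classification is read off from one numerical invariant. Hardness follows by direct reductions from graph colouring and 3-SAT, and in the tractable cases two explicit identities exclude all minor-preserving maps to the projections, continuous or not. The proof uses neither the Barto--Pinsker theorem nor bounds on orbit growth. For semilattices, the P versus NP-hard dichotomy turns out to hold without $\omega$-categoricity.
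\end{abstract}

\maketitle

\section{Introduction}
Systems of equations with constants over a fixed finite group can be solved in polynomial time if the group is abelian, and their solvability is NP-complete if it is not~\cite{GR}. There is a similar classification for finite monoids~\cite{KTT}. Both are instances of the dichotomy for finite-domain \emph{constraint satisfaction problems (CSPs)} due to Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}, and both have since been extended to promise problems; see~\cite{LMZ}.

For an infinite algebra $\bA$, Bodirsky and Quinn-Gregson~\cite{BQG} proposed to allow disequalities in place of constants. An instance of the resulting problem $\Csp(\bA,\neq)$ is a finite system of conditions $s=t$ and $s\neq t$ between terms, and the question is whether it has a solution in $\bA$. Their main theorem concerns the case where $\bA$ is an $\omega$-categorical semilattice or abelian group. It says that $\Csp(\bA,\neq)$ is NP-hard if the polymorphism clone $\Pol(\bA,\neq)$ has a uniformly continuous minor-preserving map to the clone $\Proj$ of projections, and is in P otherwise.

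The proof in~\cite{BQG}, which is the only one that we know of, starts from the theorem of Barto and Pinsker~\cite{BP}. Together with the results of~\cite{BOP}, this theorem yields either hardness or a pseudo-Siggers polymorphism of the model-complete core, and the structure of $\bA$ is then extracted from that 6-ary operation. To separate the two cases for groups, the proof combines a bound on orbit growth from stability theory with a theorem of Barto, Kompatscher, Ol\v{s}\'ak, Pham, and Pinsker~\cite{BKOPP}.

\subsection{Results}
We prove the theorem without these tools. In each of the two classes a single number decides the complexity.
\begin{itemize}
\item For an $\omega$-categorical abelian group $\bG$, let $n\geq 1$ be least such that the subgroup $nG$ is finite. Then $\Csp(\bG,\neq)$ is in P if $|nG|\leq 2$, and NP-complete otherwise (Theorem~\ref{thm:groups}). In the second case the elements of $nG$ serve as the colours in a graph colouring problem.
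\item For a semilattice $\bS$ with at least two elements, $\Csp(\bS,\neq)$ is in P if $(\{0,1\};\wedge)^n$ embeds into $\bS$ for every $n$, and NP-hard otherwise (Theorem~\ref{thm:semilattices} and Corollary~\ref{cor:all}). In the second case, maximality of $n$ lets an equation express a disjunction.
\end{itemize}
In the hard cases we exhibit a minor-preserving map to $\Proj$ that depends only on the restrictions of polymorphisms to a two-element set. In the tractable $\omega$-categorical cases we show that there is no minor-preserving map to $\Proj$ at all. We also recover the other descriptions of the tractable cases given in~\cite{BQG}: by bi-embeddability and by pseudo-Siggers polymorphisms for groups, and by the model companion for semilattices. This covers Theorems~5.16, 5.17, and~6.5 and Proposition~5.18 of~\cite{BQG}; all such numbers refer to the arXiv version. The separate observation in~\cite{BQG} that the problem can be undecidable for non-abelian $\omega$-categorical groups is not treated here.

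The two polynomial-time algorithms are essentially those of~\cite{BQG}, and we include them with proofs. What is new is the route to hardness, the identities that separate the cases, and the short derivation of the classifications. Other borrowed ideas are credited where they occur.

\subsection{Outline}
Section~\ref{sect:ua} introduces minor-preserving maps and gives a criterion for their existence. Section~\ref{sect:algebras} recalls the model theory that appears in the statements. Abelian groups are classified in Section~\ref{sect:groups} and semilattices in Section~\ref{sect:semilattices}; these two sections are independent of each other. Section~\ref{sect:conclusion} lists two remaining questions.

\section{The Universal-Algebraic Approach}\label{sect:ua}
We write $A$ for the domain of an algebra $\bA$, and $[k]$ for $\{1,\dots,k\}$. A \emph{polymorphism} of $(\bA,\neq)$ is a homomorphism $f\colon\bA^k\to\bA$, for some $k\geq1$, such that $f(x)\neq f(y)$ whenever the tuples $x$ and $y$ differ in every coordinate. The set of all polymorphisms is denoted by $\Pol(\bA,\neq)$. The unary polymorphisms are the self-embeddings of $\bA$. A 6-ary polymorphism $s$ is \emph{pseudo-Siggers} if there are self-embeddings $e_1,e_2$ such that
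\begin{equation}\label{eq:siggers}
e_1(s(x,y,x,z,y,z))=e_2(s(y,x,z,x,z,y))\quad\text{for all }x,y,z\in A.
\end{equation}

For a $k$-ary operation $f$ and $\sigma\colon[k]\to[l]$, put $f^\sigma(x_1,\dots,x_l):=f(x_{\sigma(1)},\dots,x_{\sigma(k)})$. We identify the $k$-ary members of the clone $\Proj$ of projections on $\{0,1\}$ with the elements of $[k]$. A \emph{minor-preserving map} $\xi\colon\Pol(\bA,\neq)\to\Proj$ then assigns to each $k$-ary polymorphism $f$ an index $\xi(f)\in[k]$ so that
\[
\xi(f^\sigma)=\sigma(\xi(f))
\]
for all $\sigma$. In particular, if an identity $f(u_1,\dots,u_k)=g(v_1,\dots,v_l)$ holds, where the $u_i$ and $v_j$ are variables, then $u_{\xi(f)}$ and $v_{\xi(g)}$ are the same variable. The map $\xi$ is \emph{uniformly continuous} if there is a finite $F\subseteq A$ such that $\xi(f)$ depends only on the restriction of $f$ to tuples from $F$.

\begin{lemma}\label{lem:criterion}
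Let $o,b\in A$ be distinct. Suppose that for every $k$ and every $k$-ary $f\in\Pol(\bA,\neq)$ there is an $i\in[k]$ such that $f(x)=f(o,\dots,o)$ for all $x\in\{o,b\}^k$ with $x_i=o$. Then $\Pol(\bA,\neq)$ has a uniformly continuous minor-preserving map to $\Proj$.
\end{lemma}
\begin{proof}
Let $f$ and $i$ be as stated. If $x\in\{o,b\}^k$ has $x_i=b$, and $y$ arises from $x$ by exchanging $o$ and $b$, then $f(x)\neq f(y)=f(o,\dots,o)$. So for all $x\in\{o,b\}^k$,
\[
f(x)=f(o,\dots,o)\iff x_i=o.
\]
This equivalence determines $i$ from the restriction of $f$ to $\{o,b\}$. It also implies the same equivalence for $f^\sigma$ and $\sigma(i)$. Hence $\xi(f):=i$ is as required.
\end{proof}

\section{Algebras}\label{sect:algebras}
We write $\bB\hookrightarrow\bA$ if $\bB$ embeds into $\bA$, and call two algebras \emph{bi-embeddable} if each embeds into the other. Bi-embeddable algebras have the same solvable systems of equations and disequalities. A countable, possibly finite, algebra is \emph{$\omega$-categorical} if it is isomorphic to every countable model of its first-order theory. We refer to~\cite{Hodges} for basic model theory. The following is standard.

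\begin{lemma}\label{lem:compact}
Let $\bA$ be $\omega$-categorical and let $\bB$ be a countable algebra with the same finite signature. If every finite system of equations and disequalities that is solvable in $\bB$ is solvable in $\bA$, then $\bB\hookrightarrow\bA$.
\end{lemma}
\begin{proof}
By compactness and the L\"owenheim--Skolem theorem, the theory of $\bA$ together with the diagram of $\bB$ has a countable model. This model contains a copy of $\bB$ and is isomorphic to $\bA$.
\end{proof}

An algebra is \emph{model-complete} if every first-order formula is equivalent over it to an existential one. A \emph{model companion} of $\bA$ is a countable model-complete algebra $\bC$ with the same universal theory as $\bA$. If $\bA$ is $\omega$-categorical, then $\bC$ exists, is $\omega$-categorical, and is unique up to isomorphism~\cite{Saracino}. It is bi-embeddable with $\bA$ by Lemma~\ref{lem:compact}, and $(\bC,\neq)$ is what is called the \emph{model-complete core} of $(\bA,\neq)$. We need these notions only to phrase our conclusions in the terms of~\cite{BQG}.

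\section{Groups}\label{sect:groups}
Throughout this section $\bG=(G;+,-,0)$ is a countable abelian group of finite exponent. Every $\omega$-categorical abelian group is of this kind: by the Ryll-Nardzewski theorem, two of the formulas $y=mx$, for $m\geq 1$, are equivalent in it. We write $\Z_m^{(\omega)}$ for the direct sum of countably infinitely many copies of $\Z_m$.

By Pr\"ufer's theorem~\cite[Theorem~6]{Kaplansky}, an abelian group of finite exponent is a direct sum of cyclic groups. Fix such a decomposition of $\bG$ with summands of prime power order. Only finitely many orders occur. Let $n$ be the least common multiple of those that occur infinitely often, with $n=1$ if there are none, and put
\[
T:=nG=\{nx\mid x\in G\},\qquad \bW:=\Z_n^{(\omega)}.
\]
For $m\geq1$, the group $mG$ is finite if and only if $m$ annihilates all but finitely many summands, that is, if and only if $n$ divides $m$. So $n$ is the least positive integer such that $nG$ is finite. Since bi-embeddable groups have the same cardinalities $|mG|$, they have the same $n$ and the same $|T|$.

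\begin{lemma}\label{lem:absorb}
We have $\bG\oplus\bW\cong\bG$, and there is a homomorphism $\iota\colon\bG\to\bW$ with kernel $T$.
\end{lemma}
\begin{proof}
The group $\bW$ is the direct sum of the groups $\Z_q^{(\omega)}$, where $q$ ranges over the maximal prime power divisors of $n$. Each such $\Z_q$ already occurs infinitely often in $\bG$, which proves the first claim. The quotient $\bG/T$ is a direct sum of countably many cyclic groups whose orders divide $n$, so it embeds into $\bW$.
\end{proof}

\subsection{Hard abelian groups}
The observation below that one of the maps $\alpha_i$ is injective also appears in~\cite[Proposition~4.3]{BQG}. We apply it to the finite group $T$, on which injective maps are bijective.

\begin{proposition}\label{prop:group-hard}
If $|T|\geq3$, then $\Csp(\bG,\neq)$ is NP-hard, $\Pol(\bG,\neq)$ has a uniformly continuous minor-preserving map to $\Proj$, and $(\bG,\neq)$ has no pseudo-Siggers polymorphism.
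\end{proposition}
\begin{proof}
A graph is $|T|$-colourable if and only if the disequalities $nx_u\neq nx_v$, one for each edge $uv$, have a common solution in $\bG$. Colourability with any fixed number of at least three colours is NP-hard~\cite{GJ}, so the first claim follows.

Let $f$ be a $k$-ary polymorphism. It maps $T^k=n(G^k)$ into $T$, so on $T^k$ we have
\[
f(x_1,\dots,x_k)=\alpha_1(x_1)+\dots+\alpha_k(x_k)
\]
for endomorphisms $\alpha_1,\dots,\alpha_k$ of $T$. As $f$ preserves $\neq$, this sum is non-zero whenever all $x_j$ are non-zero. Hence some $\alpha_i$ has trivial kernel, and is therefore a permutation of $T$. It follows that
\[
\sum_{j\neq i}\alpha_j(x_j)=0\quad\text{whenever }x_j\in T\setminus\{0\}\text{ for all }j\neq i,
\]
since a non-zero value could be cancelled by $\alpha_i(x_i)$ for some $x_i\neq0$. Varying one argument, we see that each $\alpha_j$ with $j\neq i$ is constant on $T\setminus\{0\}$. Choose distinct non-zero $a,b\in T$. The constant equals $\alpha_j(a-b)=\alpha_j(a)-\alpha_j(b)=0$. Thus $f(x)=\alpha_i(x_i)$ on $T^k$.

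Lemma~\ref{lem:criterion} now applies to $o:=0$ and $b$. Moreover, for any polymorphisms $s,e_1,e_2$, each side of~\eqref{eq:siggers} restricts on $T$ to an injective function of a single variable. These two variables are different, so~\eqref{eq:siggers} fails.
\end{proof}

\subsection{Tractable abelian groups}
We first identify the remaining groups.

\begin{lemma}\label{lem:biembed}
We have $|T|\leq2$ if and only if $\bG$ is bi-embeddable with $\Z_m^{(\omega)}$ or with $\Z_m^{(\omega)}\oplus\Z_{2m}$ for some $m\geq1$. In this case $m=n$.
\end{lemma}
\begin{proof}
The two listed groups have $n=m$ and $|T|\leq2$, and hence so does every group that is bi-embeddable with one of them.

If $|T|=1$, then $\bG$ and $\bW$ are bi-embeddable by Lemma~\ref{lem:absorb}. Suppose that $|T|=2$. Then $T=nC$ for one of the cyclic summands $C=\langle c\rangle$ of $\bG$. Since $2nc=0$, the group $C$ embeds into $\Z_{2n}$. Projecting onto $C$ thus gives a homomorphism $\rho\colon\bG\to\Z_{2n}$ that is injective on $T$, and $(\iota,\rho)$ embeds $\bG$ into $\bW\oplus\Z_{2n}$. In the other direction, $(1,c)\in\Z_n\oplus\bG$ has order $2n$ because $nc\neq0$. Hence $\bW\oplus\Z_{2n}\hookrightarrow\bW\oplus\Z_n\oplus\bG\cong\bG$.
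\end{proof}

The next proof is the algorithm of~\cite[Theorem~5.14]{BQG}. It uses the fact that linear systems over any fixed $\Z_m$ can be solved in polynomial time~\cite{GR}.

\begin{proposition}\label{prop:group-alg}
If $|T|\leq2$, then $\Csp(\bG,\neq)$ is in P.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:biembed} we may work in $\bW$ or in $\bW\oplus\Z_{2n}$. Write the instance as a homogeneous linear system $\Phi$ together with disequalities $\ell_1\neq0,\dots,\ell_r\neq0$, where the $\ell_j$ are integer linear forms. Let $J$ be the set of all $j$ such that $\ell_j$ vanishes on every solution of $\Phi$ in $\Z_n$. We compute $J$ by testing $\Phi\cup\{\ell_j=a\}$ for each $j$ and each non-zero $a\in\Z_n$.

Using one summand $\Z_n$ for each $j\notin J$, we obtain a solution of $\Phi$ in $\bW$ with $\ell_j\neq0$ for all $j\notin J$. For $j\in J$, the form $\ell_j$ vanishes on all solutions of $\Phi$ in $\bW$. By reduction modulo $n$, it takes only the values $0$ and $n$ on solutions in $\Z_{2n}$. So the instance is solvable in $\bW$ if and only if $J=\emptyset$. It is solvable in $\bW\oplus\Z_{2n}$ if and only if the linear system $\Phi\cup\{\ell_j=n\mid j\in J\}$ is solvable in $\Z_{2n}$.
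\end{proof}

\begin{proposition}\label{prop:group-identities}
If $|T|\leq2$, then $\Pol(\bG,\neq)$ has no minor-preserving map to $\Proj$, and $(\bG,\neq)$ has a pseudo-Siggers polymorphism.
\end{proposition}
\begin{proof}
A homomorphism $\bG^k\to\bG$ preserves $\neq$ if and only if every tuple in its kernel has a zero entry. As $|T|\leq2$, every tuple in
\[
N:=\{(x,y,z)\in T^3\mid x+y+z=0\}
\]
has a zero entry. By Lemma~\ref{lem:absorb} there are isomorphisms $\theta_k\colon\bG\oplus\bW^k\to\bG$. The homomorphism
\[
f(x,y,z):=\theta_3(x+y+z,\iota x,\iota y,\iota z)
\]
has kernel $N$, so it is a polymorphism.

Suppose that $\xi$ is a minor-preserving map to $\Proj$. Permuting the arguments of $f$ does not change its kernel, so we may assume that $\xi(f)=2$. Put
\[
g(x,y,z):=f(x,\,x+y-z,\,z).
\]
If $g(x,y,z)=0$, then $x\in T$ and $2x+y=0$, and hence $y=0$. So $g$ is a polymorphism, too. It satisfies
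\[
g(x,y,x)=f(x,y,x)\qquad\text{and}\qquad g(x,y,y)=f(x,x,y).
\]
The first identity gives $\xi(g)=2$ and the second gives $\xi(g)=1$, a contradiction.

For the second claim we single out the positions $1,4,5$, as in~\cite[Theorem~5.17]{BQG}, and put
\[
s(x_1,\dots,x_6):=\theta_6(x_1+x_4+x_5,\iota x_1,\dots,\iota x_6).
\]
Every tuple in the kernel of $s$ has $(x_1,x_4,x_5)\in N$, so $s$ is a polymorphism. On both $(x,y,x,z,y,z)$ and $(y,x,z,x,z,y)$ the sum $x_1+x_4+x_5$ equals $x+y+z$. Let $\beta$ be the automorphism of $\bG\oplus\bW^6$ that permutes the copies of $\bW$ by $(1\,2)(3\,4)(5\,6)$. Then~\eqref{eq:siggers} holds with $e_1=\theta_6\beta\theta_6^{-1}$ and $e_2=\mathrm{id}$.
\end{proof}

\subsection{The classification}
Only the upper bound in the hard case is still missing.

\begin{proposition}\label{prop:NP}
$\Csp(\bG,\neq)$ is in NP.
\end{proposition}
\begin{proof}
Given a solution of an instance with $r$ disequalities, choose for each disequality a cyclic summand of $\bG$ in which its two sides differ. The projection onto the chosen summands is again a solution. A certificate therefore consists of the orders of at most $r$ summands and a solution in their direct sum. The list of orders is checked against the fixed finite table of multiplicities of the summands of $\bG$.
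\end{proof}

\begin{theorem}\label{thm:groups}
Let $\bG$ be an $\omega$-categorical abelian group with model companion $\bH$, and let $n\geq1$ be least such that $nG$ is finite. The following are equivalent.
\begin{enumerate}
\item $|nG|\leq2$.
\item $\bG$ is bi-embeddable with $\Z_m^{(\omega)}$ or with $\Z_m^{(\omega)}\oplus\Z_{2m}$ for some $m\geq1$.
\item $\Pol(\bG,\neq)$ has no minor-preserving map to $\Proj$.
\item $\Pol(\bG,\neq)$ has no uniformly continuous minor-preserving map to $\Proj$.
\item $(\bG,\neq)$ has a pseudo-Siggers polymorphism.
\item $(\bH,\neq)$ has a pseudo-Siggers polymorphism.
\end{enumerate}
If these conditions hold, then $\Csp(\bG,\neq)$ is in P. If they fail, it is NP-complete.
\end{theorem}
\begin{proof}
The equivalence of (1) and (2) is Lemma~\ref{lem:biembed}. If (1) holds, then (3), (4), and (5) hold by Proposition~\ref{prop:group-identities}, and the problem is in P by Proposition~\ref{prop:group-alg}. If (1) fails, then (3), (4), and (5) fail and the problem is NP-complete, by Propositions~\ref{prop:group-hard} and~\ref{prop:NP}. Finally, $\bH$ is bi-embeddable with $\bG$, so the equivalence of (2) and (5), applied to $\bH$, shows that (2) and (6) are equivalent.
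\end{proof}

\section{Semilattices}\label{sect:semilattices}
Let $\bS=(S;\wedge)$ be a \emph{semilattice}, that is, a commutative idempotent semigroup. We write $xy$ for the meet $x\wedge y$, and $x\leq y$ if $xy=x$. Homomorphisms preserve this order.

\begin{example}\label{ex:cube}
Let $\bS_n:=(\{0,1\};\wedge)^n$. For $c\in S$, the indicator function of $\{x\mid c\leq x\}$ is a homomorphism $\bS\to\bS_1$. Distinct $x,y\in S$ are separated by this homomorphism for $c=x$ or for $c=y$. In particular, every finite semilattice embeds into some $\bS_n$.
\end{example}

\begin{example}\label{ex:U}
The finite semilattices have a Fra\"iss\'e limit $\bU$, the \emph{universal homogeneous semilattice}~\cite{DKT}. It is homogeneous and uniformly locally finite, so it is $\omega$-categorical and has quantifier elimination~\cite[Section~7.4]{Hodges}. Finitely generated semilattices are finite, so the universal theory of a semilattice records exactly which finite semilattices embed into it. Thus $\bU$ is the model companion of an $\omega$-categorical semilattice $\bS$ if and only if $\bS_n\hookrightarrow\bS$ for all $n$.
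\end{example}

Our invariant is a variant of the classical notion of \emph{breadth}~\cite{Birkhoff}.

\begin{definition}
A tuple $(a_0,a_1,\dots,a_n)$ in $S$ is \emph{irredundant} if
\[
\prod_{j\neq i}a_j\neq a_0a_1\cdots a_n\qquad\text{for every }i\in[n].
\]
Note that $a_0$ is never omitted. The \emph{rank} of $\bS$ is the supremum of all $n$ for which there is such a tuple.
\end{definition}

If $|S|>1$, then there are elements $a_1<a_0$, so the rank is at least $1$.

\begin{lemma}\label{lem:rank}
There is an irredundant tuple $(a_0,\dots,a_n)$ in $S$ if and only if $\bS_n\hookrightarrow\bS$.
\end{lemma}
\begin{proof}
The top element of $\bS_n$ followed by its $n$ coatoms is irredundant. Conversely, if $(a_0,\dots,a_n)$ is irredundant, consider the homomorphism $\bS_n\to\bS$ given by $u\mapsto a_0\prod_{i\colon u_i=0}a_i$. Suppose that $u$ and $v$ have the same image although $u_i=0$ and $v_i=1$. Multiplying both images by $\prod_{j\neq i}a_j$ then contradicts irredundancy.
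\end{proof}

The following algorithm is the one in~\cite[Proposition~6.4]{BQG}, where it is derived from work on set constraints; see~\cite{BHK}.

\begin{proposition}\label{prop:semi-alg}
If $\bS$ has infinite rank, then $\Csp(\bS,\neq)$ is in P.
\end{proposition}
\begin{proof}
Let the instance consist of a set $\Phi$ of equations and of disequalities $s_j\neq t_j$ for $j\in[r]$. It is solvable in $\bS$ if and only if each system $\Phi\cup\{s_j\neq t_j\}$ is solvable in $\bS_1$. Indeed, the forward implication holds because homomorphisms to $\bS_1$ separate points. For the converse, the $r$ solutions combine to a solution in $\bS_r\hookrightarrow\bS$.

Over $\bS_1$, an equation says that the conjunction of the variables on either side implies each variable on the other side. This is a set of Horn clauses. So is each of the two possibilities $(s_j,t_j)=(1,0)$ and $(s_j,t_j)=(0,1)$. It thus suffices to solve $2r$ instances of Horn satisfiability, which is in P~\cite{DG}.
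\end{proof}

The rest of the section is devoted to the following theorem.

\begin{theorem}\label{thm:semilattices}
Let $\bS$ be an $\omega$-categorical semilattice. Exactly one of the following holds.
\begin{enumerate}
\item $\bS$ has finite rank $n\geq1$. In this case $\Pol(\bS,\neq)$ has a uniformly continuous minor-preserving map to $\Proj$, and $\Csp(\bS,\neq)$ is NP-hard.
\item $|S|=1$, or the model companion of $\bS$ is $\bU$. In this case $\Pol(\bS,\neq)$ has no minor-preserving map to $\Proj$, and $\Csp(\bS,\neq)$ is in P.
\end{enumerate}
\end{theorem}

The one-element semilattice is a trivial exception that is not listed in~\cite[Theorem~6.5]{BQG}. We begin with the identities for case~(2). Injective operations were already used to obtain non-trivial identities in~\cite{BKOPP}; here the meet makes this particularly easy.

\begin{proposition}\label{prop:semi-identities}
If $\bS^2\hookrightarrow\bS$, then $\Pol(\bS,\neq)$ has no minor-preserving map to $\Proj$.
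\end{proposition}
\begin{proof}
Suppose that $\xi$ is such a map. An embedding $e\colon\bS^2\to\bS$ is a polymorphism, and after exchanging its arguments if necessary we have $\xi(e)=2$. The homomorphism $g(x,y,z):=e(x,yz)$ preserves $\neq$, because its value determines $x$. It satisfies
\[
g(x,y,y)=e(x,y)\qquad\text{and}\qquad g(x,y,z)=g(x,z,y).
\]
The first identity gives $\xi(g)\in\{2,3\}$ and the second gives $\xi(g)=1$, a contradiction.
\end{proof}

\begin{remark}
Proposition~\ref{prop:semi-identities} also repairs a step in the arXiv version of~\cite{BQG}. Proposition~6.6 there asserts that $(\bU,\neq)$ has a 4-ary polymorphism $f$ and ternary polymorphisms $g_1,\dots,g_4$ with the following property: on a tuple with $y$ in one position $j\neq i$ and $x$ elsewhere, $f$ agrees with $g_i$ applied to that tuple with its $i$-th entry deleted. Such polymorphisms do not exist. For any two elements $0<1$ of $\bU$ and $i\in\{1,2\}$ we would have
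\[
f(1,1,0,0)=f(1,1,0,1)f(1,1,1,0)=g_i(1,0,1)g_i(1,1,0)=g_i(1,0,0).
\]
So $f(1,1,0,0)$ would equal both $f(0,1,0,0)$ and $f(1,0,0,0)$, and hence their meet $f(0,0,0,0)$. By symmetry $f(0,0,1,1)$ would have the same value, and $f$ would not preserve $\neq$.
\end{remark}

Both assertions in case~(1) come from the next lemma.

\begin{lemma}\label{lem:prime}
Let $\bS$ have finite rank $n\geq1$, let $(a_0,\dots,a_n)$ be irredundant, and put $b:=a_0\cdots a_{n-1}$. If $y_1,\dots,y_k\geq a_n$ and $by_1\cdots y_k=ba_n$, then $by_i=ba_n$ for some $i\in[k]$.
\end{lemma}
\begin{proof}
By induction it suffices to treat $k=2$. Suppose that $by_1\neq ba_n$ and $by_2\neq ba_n$, and consider the tuple $(a_0,\dots,a_{n-1},y_1,y_2)$, whose meet is $ba_n$. Omitting $y_1$ or $y_2$ changes the meet, by assumption. Omitting $a_i$, where $1\leq i<n$, leaves a meet that is at least $\prod_{j\neq i}a_j>ba_n$, because $y_1y_2\geq a_n$. So the tuple is irredundant, and the rank exceeds $n$, a contradiction.
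\end{proof}

\begin{proposition}\label{prop:semi-hard}
If $\bS$ has finite rank $n\geq1$, then $\Pol(\bS,\neq)$ has a uniformly continuous minor-preserving map to $\Proj$, and $\Csp(\bS,\neq)$ is NP-hard.
\end{proposition}
\begin{proof}
Fix an irredundant tuple $(a_0,\dots,a_n)$. Replacing $a_n$ by $a_0a_n$ preserves irredundancy, so we may assume that $a_n\leq a_0$. Put $b:=a_0\cdots a_{n-1}$ and $o:=ba_n$, so that $o<b$.

Let $f$ be a $k$-ary polymorphism, and write $x'$ for $f(x,\dots,x)$. The map $x\mapsto x'$ is an embedding, so $(a_0',\dots,a_n')$ is irredundant and $b'=a_0'\cdots a_{n-1}'$. For $i\in[k]$ let
\[
y_i:=f(a_0,\dots,a_0,a_n,a_0,\dots,a_0),
\]
with $a_n$ in position $i$. Then $y_1\cdots y_k=a_n'$, and in particular $y_i\geq a_n'$ for all $i$. Lemma~\ref{lem:prime}, applied to $(a_0',\dots,a_n')$, gives an $i$ with $b'y_i=b'a_n'$. This says that
\[
f(b,\dots,b,o,b,\dots,b)=f(o,\dots,o),
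\]
with $o$ in position $i$ on the left. Every $x\in\{o,b\}^k$ with $x_i=o$ lies between these two argument tuples, so $f(x)=f(o,\dots,o)$ by monotonicity. The first claim follows from Lemma~\ref{lem:criterion}.

For the second claim we reduce from 3-SAT~\cite{GJ}. Given a formula, take variables $z_0,\dots,z_n$, and a variable $y_\lambda$ for each of the literals $\lambda=v,\neg v$ of each propositional variable $v$. Let $w$ be the term $z_0\cdots z_{n-1}$. The instance consists of the $n$ disequalities which say that $(z_0,\dots,z_n)$ is irredundant, and of
\begin{align*}
y_\lambda z_n&=z_n&&\text{for every literal }\lambda,\\
wy_v&\neq wy_{\neg v}&&\text{for every propositional variable }v,\\
wy_\kappa y_\lambda y_\mu&=wz_n&&\text{for every clause }\kappa\vee\lambda\vee\mu.
\end{align*}
A satisfying assignment yields a solution: put $z_j:=a_j$, and put $y_\lambda:=a_n$ if $\lambda$ is true and $y_\lambda:=a_0$ if $\lambda$ is false. Conversely, given a solution, mark the literals $\lambda$ with $wy_\lambda=wz_n$. No literal is marked together with its negation, and by Lemma~\ref{lem:prime} every clause contains a marked literal. Any assignment that makes the marked literals true therefore satisfies the formula.
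\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semilattices}]
The rank is $0$ if and only if $|S|=1$. By Lemma~\ref{lem:rank} and Example~\ref{ex:U}, it is infinite if and only if the model companion of $\bS$ is $\bU$. So exactly one of the two cases applies, and case~(1) is Proposition~\ref{prop:semi-hard}.

If $|S|=1$, then $\bS^2\cong\bS$, and an instance is solvable if and only if it contains no disequality. If the rank is infinite, then $\Csp(\bS,\neq)$ is in P by Proposition~\ref{prop:semi-alg}. Moreover, every finite subsemilattice of $\bS^2$ embeds into $\bS$, so $\bS^2\hookrightarrow\bS$ by Lemma~\ref{lem:compact}. In both situations Proposition~\ref{prop:semi-identities} excludes a minor-preserving map to $\Proj$.
\end{proof}

Propositions~\ref{prop:semi-alg} and~\ref{prop:semi-hard} do not assume $\omega$-categoricity, so they also give the following.

\begin{corollary}\label{cor:all}
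Let $\bS$ be any semilattice. Then $\Csp(\bS,\neq)$ is in P if $|S|=1$ or every finite semilattice embeds into $\bS$, and is NP-hard otherwise.
\end{corollary}

\section{Conclusion and Future Work}\label{sect:conclusion}
In both classes, hardness comes from a finite configuration that self-embeddings cannot enlarge: the subgroup $nG$, or an irredundant tuple of maximal length. Beyond the passage to model companions, $\omega$-categoricity was needed only to bound the exponent of a group and to embed the square of a semilattice. Two questions are left open by our arguments.
\begin{itemize}
\item For which $\omega$-categorical semilattices $\bS$ of finite rank is $\Csp(\bS,\neq)$ in NP? Like~\cite{BQG}, we prove only a lower bound for these semilattices.
\item Bodirsky and Quinn-Gregson ask whether the dichotomy extends to $\omega$-categorical lattices. Is there an invariant of lattices that plays the role of the rank?
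\end{itemize}

\begin{thebibliography}{99}

\bibitem{BKOPP}
L.~Barto, M.~Kompatscher, M.~Ol\v{s}\'ak, T.~V.~Pham, and M.~Pinsker.
Equations in oligomorphic clones and the constraint satisfaction problem for $\omega$-categorical structures.
\emph{J. Math. Log.}, 19, 2019. arXiv:1612.07551.

\bibitem{BOP}
L.~Barto, J.~Opr\v{s}al, and M.~Pinsker.
The wonderland of reflections.
\emph{Israel J. Math.}, 223:363--398, 2018.

\bibitem{BP}
L.~Barto and M.~Pinsker.
The algebraic dichotomy conjecture for infinite domain constraint satisfaction problems.
In \emph{Proceedings of LICS}, pages 615--622, 2016.

\bibitem{Birkhoff}
G.~Birkhoff.
\emph{Lattice Theory}. American Mathematical Society, third edition, 1967.

\bibitem{BHK}
M.~Bodirsky, M.~Hils, and A.~Krimkevich.
Tractable set constraints. arXiv:1104.1045, 2011.

\bibitem{BQG}
M.~Bodirsky and T.~Quinn-Gregson.
Solving equation systems in $\omega$-categorical algebras. arXiv:1912.09815, 2019.

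\bibitem{Bulatov}
A.~A.~Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{Proceedings of FOCS}, pages 319--330, 2017.

\bibitem{DG}
W.~F.~Dowling and J.~H.~Gallier.
Linear-time algorithms for testing the satisfiability of propositional Horn formulae.
\emph{J. Logic Programming}, 1:267--284, 1984.

\bibitem{DKT}
M.~Droste, D.~Kuske, and J.~K.~Truss.
On homogeneous semilattices and their automorphism groups.
\emph{Order}, 16:31--56, 1999.

\bibitem{GJ}
M.~R.~Garey and D.~S.~Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GR}
M.~Goldmann and A.~Russell.
The complexity of solving equations over finite groups.
\emph{Inform. and Comput.}, 178:253--262, 2002.

\bibitem{Hodges}
W.~Hodges.
\emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{Kaplansky}
I.~Kaplansky.
\emph{Infinite Abelian Groups}. University of Michigan Press, 1954.

\bibitem{KTT}
O.~Kl\'{\i}ma, P.~Tesson, and D.~Th\'erien.
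Dichotomies in the complexity of solving systems of equations over finite semigroups.
\emph{Theory Comput. Syst.}, 40:263--297, 2007.

\bibitem{LMZ}
A.~Larrauri, A.~Mottet, and S.~\v{Z}ivn\'y.
Equations over finite monoids with infinite promises. arXiv:2502.06762, 2025.

\bibitem{Saracino}
D.~Saracino.
Model companions for $\aleph_0$-categorical theories.
\emph{Proc. Amer. Math. Soc.}, 39:591--598, 1973.

\bibitem{Zhuk}
D.~Zhuk.
A proof of CSP dichotomy conjecture.
In \emph{Proceedings of FOCS}, pages 331--342, 2017.

\end{thebibliography}

\end{document}
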